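\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\textbf{Robust Forecasting When Fixed Effects\\ Cannot Be Differenced Out}\\[6pt]
\large A Dichotomy for Analytic Panel Models with a Bounded Scalar Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
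\maketitle

\begin{abstract}
\noindent
We ask how quickly the set of forecasts that are consistent with a discrete panel shrinks as the number of periods $T$ grows. The data come from a time-homogeneous, finite-order dynamic choice model whose choice probabilities are positive, analytic, and regularly parameterized by a bounded scalar effect. There are two cases. If some two choice probabilities satisfy no polynomial identity, the set shrinks faster than every exponential in $T$, even for a forecaster who entertains all mixtures of Markov chains of the given order. Otherwise, provided the effect and initial condition have a density bounded below on an interval, the set shrinks no faster than exponentially, even for a forecaster who knows the link and all common parameters. In first-order binary choice, the fast case occurs exactly when the effect cannot be differenced out at any panel length. Thus probit with state dependence is fast and logit is slow. No single super-exponential rate applies to all fast models. The proof rests on showing that the Siciak extremal function of a compact, embedded, non-algebraic analytic arc in $\R^N$ is infinite everywhere off the arc.
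\end{abstract}

\noindent JEL CLASSIFICATION: C14, C23, C25, C53

\noindent KEY WORDS: Dynamic Discrete Choice, Forecasting, Functional Differencing, Minimax Regret, Panel Data Models, Partial Identification, Projective Hulls.

\section{Introduction}

This paper studies how much a forecaster loses to partial identification in panel models for discrete outcomes. Observing many units for $T$ periods reveals the distribution of their histories. With unobserved heterogeneity, it generally does not reveal the distribution of the next outcome. \citet{CMS2020} make this point with a two-period dynamic probit model, and they derive forecasts that minimize maximum risk or regret over the resulting set. Their analysis leaves open how much is at stake in longer panels, and which features of the model decide this.

One would expect the forecaster to be best off in models such as the logit. There the individual effect can be differenced out and the common parameters are point-identified, which removes one source of ambiguity. We show that in long panels the ranking is the reverse. The identities that make differencing possible are linear dependencies among the probabilities of different histories. They limit what those histories reveal about the heterogeneity, and the heterogeneity is what the forecaster needs to know.

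Our results concern time-homogeneous models with finitely many outcomes and lags. The true individual effect is a scalar with bounded support. The choice probabilities are positive analytic functions of it that trace out an embedded arc. We call the model \emph{algebraic} if this arc lies on an algebraic curve, and \emph{transcendental} otherwise. There are four contributions.

First, we prove a dichotomy. In every transcendental model, and for every distribution of the effect, the width of the set of forecast probabilities is eventually below $e^{-BT}$ for each $B$. In every algebraic model it is at least $e^{-CT}$ for some $C$, provided the effect and the initial condition have a density bounded below on an interval. In first-order binary choice, being algebraic is equivalent to admitting a nontrivial differencing restriction.

Second, the fast rate does not require the forecaster to know the model. It holds when the identified set consists of all mixtures of Markov chains of the given order that fit the data. The forecaster need not know the link or the common parameters, or that the heterogeneity is scalar or bounded. The result extends to horizons that are any fixed multiple of $T$, and to estimated forecasts when the number of units $n$ satisfies $\log n/T\to\infty$.

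Third, we show that the statement cannot be improved in this generality. For any sequence $B_T\to\infty$, some transcendental model has width at least $e^{-B_TT}$ infinitely often.

Fourth, we prove the approximation theorem behind these results. If $f$ is analytic near a compact interval and is not an algebraic function, then every function analytic near that interval can be approximated by polynomials in $(x,f(x))$ faster than geometrically in the degree. No growth condition or quantitative measure of transcendence is needed.

Several literatures bear on these findings. \citet{HonoreTamer2006} compute very small identified sets in dynamic probit models. \citet{CFHN2013} obtain exponential upper bounds on the width of identified sets for average effects, and \citet{DDL2021} and \citet{DGK2021} analyze logit models as truncated moment problems. \citet{BDPW2026} construct estimators of average effects with exponentially small bias in general nonlinear panels. \citet{LiYang2026} find that the empirical Bayes rule for binomial data is identified up to exponentially small regret. We determine, within our class, exactly when exponential bounds for forecasts can be beaten. Differencing restrictions are studied by \citet{Bonhomme2012} and \citet{HonoreWeidner2025}. \citet{DhaeneWeidner2023} observe numerically that a probit model has no such restrictions, though it has very accurate approximate ones. Our unrestricted class of models is that of \citet{BrowningCarro2014}, extended to several outcomes and lags.

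The closest mathematical result is due to \citet{Sadullaev1982}, who shows that the extremal function of a compact piece of an analytic set is locally bounded on that set only if the set is algebraic. We need the stronger conclusion that the function is infinite at \emph{every} point off the arc. The points at which it is finite form the affine part of the projective hull of \citet{HarveyLawson2006}. They conjecture that the hull of a closed real-analytic curve is an analytic variety off the curve, and \citet{HLW2008} determine the hull for certain graphs. We determine it for real arcs, a result we have not found in the literature. We do not address closed curves. Quantitative estimates for polynomials on graphs of entire functions are given by \citet{ComanPoletsky2007}.

Section~\ref{sec:setup} gives the setup and examples. Section~\ref{sec:main} states the results on forecasts, and Section~\ref{sec:hull} states the approximation theorem. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proofs.

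\section{Setup, Motivating Examples, and Objectives}\label{sec:setup}

\subsection{Setup}

We suppress the unit index. Outcomes $Y_t$ take values in a finite set $\Y$ with $|\Y|\ge2$, and $Y^T=(Y_1,\ldots,Y_T)$. Fix a number of lags $m\ge1$. A \emph{state} $s\in\St=\Y^m$ lists the last $m$ outcomes. A unit's \emph{type} is an array $z=(z_{s,y})$, where $z_{s,y}$ is the probability of outcome $y$ after any history that ends in state $s$. Let $\Z$ be the set of all such arrays.

The \emph{unrestricted class} $\Theta^{u}$ consists of all joint distributions $\theta$ of $(z,Y^m)$ on $\Z\times\St$. Later outcomes are generated by $z$. We write $\PR_\theta$ and $\E_\theta$ for the implied probabilities and expectations.

A \emph{model} is a map $\gamma:\Lambda\to\Z$, where $\Lambda$ is a compact interval of positive length. A unit with effect $\lambda$ has type $\gamma(\lambda)$. The link and the common parameters are part of $\gamma$. The effect and the unobserved initial state $S_0=(Y_{1-m},\ldots,Y_0)$ have an arbitrary joint distribution $\Pi$ on $\Lambda\times\St$. Each $\Pi$ induces an element of $\Theta^u$, and $\Theta^\gamma$ denotes the set of these elements.

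\begin{assumption}\label{A}
\hspace*{1cm}
\begin{enumerate}[nosep]
\item $\gamma$ is real-analytic on a neighborhood of $\Lambda$;
\item $\gamma$ is injective on $\Lambda$, and $\gamma'(\lambda)\neq0$ for all $\lambda\in\Lambda$;
\item Every coordinate of $\gamma$ is positive on $\Lambda$.
\end{enumerate}
\end{assumption}

\noindent Part 2 holds whenever one choice probability has a nonvanishing derivative in $\lambda$.

\begin{definition}
The model is \emph{algebraic} if every two coordinates $\gamma_e,\gamma_{e'}$ of $\gamma$ satisfy $R(\gamma_e,\gamma_{e'})\equiv0$ on $\Lambda$ for some nonzero polynomial $R$. Otherwise it is \emph{transcendental}.
\end{definition}

\noindent Equivalently, the model is algebraic if the field $\CC(\gamma)$ generated by its coordinates has transcendence degree one over $\CC$.

\subsection{Motivating Examples}

\paragraph*{Example 1: Dynamic binary choice.}
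Let $Y_t=\mathbb I[\lambda+\beta Y_{t-1}\ge U_t]$, where the $U_t$ are i.i.d.\ with cdf $F$ and independent of $(\lambda,Y_0)$. The type is determined by
\begin{equation}\label{eq:uv}
u=F(\lambda),\qquad v=F(\lambda+\beta).
\end{equation}
Assumption~\ref{A} holds if $F$ is analytic with $F'>0$ near $\Lambda\cup(\Lambda+\beta)$. The model is algebraic if and only if $u$ and $v$ satisfy a polynomial identity. This is always so when $\beta=0$. $\Box$

\paragraph*{Example 2: Logit and probit.}
The logit model is algebraic, since $v(1-u)=e^\beta u(1-v)$. The probit model with $\beta\ne0$ is transcendental. A polynomial identity would extend to all $\lambda\in\R$, but as $\lambda\to-\infty$,
\[
\log(u^iv^j)=-(i+j)\lambda^2/2-j\beta\lambda+O(\log|\lambda|),
\]
so one monomial dominates all the others. This covers the numerical design in \citet{CMS2020}, where $\Lambda=[-3,3]$ and $\beta=0.2$. $\Box$

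\paragraph*{Example 3: Other links.}
If $F(\lambda)=1-\exp(-e^\lambda)$, then $1-v=(1-u)^{e^\beta}$, and the model is algebraic exactly when $e^\beta$ is rational. Now let $F$ be Student's $t$ cdf with $\nu$ degrees of freedom, and let $\beta\neq0$. For even $\nu$, $F$ is an algebraic function, so the model is algebraic. For odd $\nu$, $F$ is a rational function plus $\pi^{-1}\arctan(\lambda/\sqrt\nu)$. Analytic continuation around $i\sqrt\nu$ then shifts $u$ by any integer and leaves $v$ unchanged, so the model is transcendental. $\Box$

\paragraph*{Example 4: Multinomial choice with a latent factor.}
Let $\Y=\{0,\ldots,M\}$ and $\gamma_{s,y}(\lambda)\propto\exp(\beta_{s,y}+\alpha_y\lambda)$, where $\alpha_0=0$ and not all loadings vanish. The field $\CC(\gamma)$ is generated by the functions $e^{\alpha_y\lambda}$. The model is therefore algebraic exactly when the nonzero loadings are rational multiples of one another. $\Box$

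\subsection{Objectives}

Let $\delta_T(\theta,\theta')=\max_{A\subseteq\Y^T}|\PR_\theta(Y^T\in A)-\PR_{\theta'}(Y^T\in A)|$, and suppose that the data are generated by $\theta\in\Theta^\gamma$. We compare two forecasters. The first knows $\gamma$ and has identified set $\{\theta'\in\Theta^\gamma:\delta_T(\theta,\theta')=0\}$. The second knows only $m$ and has identified set $\{\theta'\in\Theta^u:\delta_T(\theta,\theta')=0\}$. A forecaster who knows the link but not the common parameters lies between them.

For either set, let $p_L(y|y^T)$ and $p_U(y|y^T)$ be the infimum and supremum of $\PR_{\theta'}(Y_{T+1}=y\,|\,Y^T=y^T)$. The \emph{width} of the set of forecasts is
\[
\max_{y,\,y^T}\big(p_U(y|y^T)-p_L(y|y^T)\big).
\]
We denote it by $w_T^\gamma(\theta)$ for the first forecaster and by $w^u_T(\theta)$ for the second, so that $w_T^\gamma\le w_T^u$.

The width measures the cost of partial identification. For binary outcomes and quadratic loss, the minimax regret after a given history is $(p_U-p_L)^2/4$ \citep{CMS2020}. By Assumption~\ref{A}.3 there is $c_0>0$ with
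\begin{equation}\label{eq:floor}
\PR_\theta(Y^T=y^T)\ge c_0^T\qquad\text{for all }\theta\in\Theta^\gamma\text{ and all }y^T.
\end{equation}
Averaging over histories instead of maximizing would therefore not affect the dichotomy below.

\section{The Size of the Set of Forecasts}\label{sec:main}

\subsection{Known Distribution of Histories}

A lower bound on the width requires that $\Pi$ not be too sparse. We call $\theta\in\Theta^\gamma$ \emph{nondegenerate} if it is induced by a $\Pi$ with $\Pi(\mathrm d\lambda,\{s\})\ge\kappa\,\mathrm d\lambda$ on $I$ for every $s\in\St$, for some $\kappa>0$ and some interval $I\subseteq\Lambda$ of positive length.

\begin{theorem}\label{t:main}
Let Assumption~\ref{A} hold.

(i) If the model is transcendental, then for every $B>0$ and all sufficiently large $T$,
\[
\sup_{\theta\in\Theta^\gamma}w_T^u(\theta)\le e^{-BT}.
\]

(ii) If the model is algebraic and $\theta$ is nondegenerate, then there is $C<\infty$ such that for all $T\ge1$,
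\[
w_T^\gamma(\theta)\ge e^{-CT}.
\]
\end{theorem}

In Example 1, a \emph{differencing restriction} is a function $g$ on $\{0,1\}^T$ such that $\E[g(Y^T)|\lambda,Y_0]=0$ for all $\lambda\in\Lambda$ and both values of $Y_0$. It is \emph{trivial} if this conditional mean vanishes for every pair $(u,v)$ of transition probabilities. A trivial restriction says nothing about $F$ or $\beta$.

\begin{corollary}\label{c:diff}
In Example 1, let Assumption~\ref{A} hold and let $\theta$ be nondegenerate. The following are equivalent:
\begin{enumerate}[nosep,label=(\alph*)]
\item there is no nontrivial differencing restriction for any $T$;
\item $T^{-1}\log w_T^\gamma(\theta)\to-\infty$;
\item $T^{-1}\log w_T^u(\theta)\to-\infty$.
\end{enumerate}
\end{corollary}

Consider a forecaster who faces probit data with $\beta\neq0$ and assumes only first-order Markov dynamics. In long panels her set of forecasts is smaller than that of a forecaster who faces nondegenerate logit data and knows both $F$ and $\beta$.

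Theorem~\ref{t:main}(i) follows from a stability inequality that also covers longer horizons and other functionals of the heterogeneity.

\begin{theorem}\label{t:stab}
Let Assumption~\ref{A} hold, let the model be transcendental, and let $B\ge1$.

(i) There is $C<\infty$ such that for all $T\ge1$, $\theta\in\Theta^\gamma$, and $\theta'\in\Theta^u$,
\[
\delta_{\lceil BT\rceil}(\theta,\theta')\le Ce^{-BT}+C^T\delta_T(\theta,\theta').
\]

(ii) Let $h:\Z\to\R$ be a bounded Borel function that agrees near $\gamma(\Lambda)$ with a real-analytic function. Then the same bound holds for $|\E_\theta[h(z)]-\E_{\theta'}[h(z)]|$, with $C$ depending on $h$.
\end{theorem}

\begin{remark}\normalfont
In Example 1 with known $F$, take $h$ to be $F^{-1}(v)-F^{-1}(u)-\beta$, truncated to $[-1,1]$. Part (ii) shows that in a transcendental model the identified set for $\beta$ also shrinks faster than every exponential. Part (ii) applies as well to average state dependence, $h=v-u$, and to the long-run participation rate, $h=u/(1-v+u)$. In each case $h$ is set to zero where the formula is undefined. $\Box$
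\end{remark}

Theorem~\ref{t:main}(i) names no particular rate, and none holds for the whole class.

\begin{proposition}\label{p:norate}
For every sequence $B_T\to\infty$ there are a transcendental model of the form \eqref{eq:uv} satisfying Assumption~\ref{A} and a nondegenerate $\theta$ such that $w_T^\gamma(\theta)\ge e^{-B_TT}$ for infinitely many $T$.
\end{proposition}

\subsection{Estimated Distribution of Histories}

Now suppose that the forecaster observes $n$ i.i.d.\ histories of length $T$. Let $\hat\theta\in\Theta^u$ minimize, to within $1/n$, the total variation distance between the implied and the empirical distribution of $Y^T$. Let $\hat p(y|y^T)$ be its forecast, chosen arbitrarily after histories to which $\hat\theta$ gives probability zero. For any rule $d$ that maps the sample into forecast probabilities, define
\[
\mathcal R_{n,T}(d)=\sup_{\theta\in\Theta^\gamma}\E_\theta\Big[\max_{y,\,y^T}\big(d(y|y^T)-\PR_\theta(Y_{T+1}=y\,|\,Y^T=y^T)\big)^2\Big].
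\]
For binary outcomes, the term in brackets is the regret under quadratic loss after the least favorable history.

\begin{corollary}\label{c:est}
Let Assumption~\ref{A} hold.

(i) If the model is transcendental, then for every $B$ there is $C$ with $\mathcal R_{n,T}(\hat p)\le Ce^{-BT}+C^T/n$ for all $n$ and $T$. In particular, $T^{-1}\log\mathcal R_{n,T}(\hat p)\to-\infty$ if $T\to\infty$ and $\log n/T\to\infty$.

(ii) If the model is algebraic, there is $C$ with $\mathcal R_{n,T}(d)\ge e^{-CT}$ for all $n$, $T$, and $d$.
\end{corollary}

\section{Polynomials on Transcendental Arcs}\label{sec:hull}

The data identify averages of polynomials in the type. The question is thus how well polynomials of a given degree approximate other functions on an arc. Polynomials of degree $d$ span $O(d)$ dimensions on an algebraic arc and at least $d^2/2$ dimensions on a transcendental one. This count produces polynomials that nearly vanish on the arc. It does not show that a \emph{given} function is close to the span, which is what forecasting requires.

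For a compact set $K\subset\CC^N$, let $\|Q\|_K=\max_K|Q|$. The \emph{extremal function} of $K$ is
\begin{equation}\label{eq:V}
V_K(\xi)=\sup\Big\{\tfrac1d\log|Q(\xi)|:\ d\ge1,\ \deg Q\le d,\ \|Q\|_K\le1\Big\}\in[0,\infty].
\end{equation}

\begin{theorem}\label{t:hull}
Let $K\subset\R^N$ be the image of a compact interval under an injective map that is real-analytic near the interval and has nonvanishing derivative. Suppose that two coordinates of the map are algebraically independent. Then $V_K=+\infty$ at every point of $\CC^N\setminus K$.
\end{theorem}

Theorem~\ref{t:hull} has two consequences, both contained in Lemma~\ref{l:approx}. Functions analytic near $K$ can be approximated faster than geometrically. In addition, a distribution that shares its low-order moments with a distribution on $K$ puts very little mass away from $K$. The second fact is why the forecaster need not know the model.

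The proof reduces to a plane graph $K=\{(x,f(x)):x\in J\}$ and studies $V_K$ on the complex continuation of that graph. The main step is an all-or-nothing property: away from $J$, either $V_K$ is locally bounded along the continuation, or it is infinite outside a polar set. The dimension count rules out the first case. In the second case $J$ is surrounded by contours on which $V_K$ is arbitrarily large, and a gluing argument carries these large values to all points off $K$.

\section{Conclusion}\label{sec:conclusion}

In analytic panel models with a bounded scalar effect, an algebraic property of the choice probabilities decides whether the ambiguity in forecasts vanishes faster than exponentially. In first-order binary choice it is the same property that decides whether the effect can be differenced out, and it works in the opposite direction. The results are asymptotic in $T$ and do not rank models at a given panel length. They also do not cover data generated with unbounded or vector-valued effects, or with time effects.

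\begin{thebibliography}{99}\small

\bibitem[Aupetit and Wermer(1978)]{AupetitWermer1978} Aupetit, B. and J. Wermer (1978). Capacity and uniform algebras. \emph{Journal of Functional Analysis} 28, 386--400.

\bibitem[Beyhum et al.(2026)]{BDPW2026} Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

\bibitem[Bonhomme(2012)]{Bonhomme2012} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

\bibitem[Browning and Carro(2014)]{BrowningCarro2014} Browning, M. and J. Carro (2014). Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics} 178, 805--823.

\bibitem[Chernozhukov et al.(2013)]{CFHN2013} Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

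\bibitem[Christensen, Moon, and Schorfheide(2020)]{CMS2020} Christensen, T., H. R. Moon, and F. Schorfheide (2020). Robust forecasting. arXiv:2011.03153.

\bibitem[Coman and Poletsky(2007)]{ComanPoletsky2007} Coman, D. and E. Poletsky (2007). Transcendence measures and algebraic growth of entire functions. \emph{Inventiones Mathematicae} 170, 103--145.

\bibitem[Davezies et al.(2021)]{DDL2021} Davezies, L., X. D'Haultf{\oe}uille, and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. Working paper.

\bibitem[Dhaene and Weidner(2023)]{DhaeneWeidner2023} Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

\bibitem[Diaconis and Freedman(1980)]{DiaconisFreedman1980} Diaconis, P. and D. Freedman (1980). De Finetti's theorem for Markov chains. \emph{Annals of Probability} 8, 115--130.

\bibitem[Dobronyi et al.(2021)]{DGK2021} Dobronyi, C., J. Gu, and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. Working paper.

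\bibitem[Harvey and Lawson(2006)]{HarveyLawson2006} Harvey, F. R. and H. B. Lawson (2006). Projective hulls and the projective Gelfand transform. \emph{Asian Journal of Mathematics} 10.

\bibitem[Harvey et al.(2008)]{HLW2008} Harvey, F. R., H. B. Lawson, and J. Wermer (2008). The projective hull of certain curves in $\CC^2$. \emph{Ast\'erisque} 322.

\bibitem[Honor\'e and Tamer(2006)]{HonoreTamer2006} Honor\'e, B. and E. Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica} 74, 611--629.

\bibitem[Honor\'e and Weidner(2025)]{HonoreWeidner2025} Honor\'e, B. and M. Weidner (2025). Moment conditions for dynamic panel logit models with fixed effects. \emph{Review of Economic Studies}; arXiv:2005.05942.

\bibitem[Klimek(1991)]{Klimek1991} Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.

\bibitem[Li and Yang(2026)]{LiYang2026} Li, X. and C. Yang (2026). Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488.

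\bibitem[Ransford(1995)]{Ransford1995} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Rosenblum(1968)]{Rosenblum1968} Rosenblum, M. (1968). Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{Journal of Mathematical Analysis and Applications} 23, 139--147.

\bibitem[Sadullaev(1982)]{Sadullaev1982} Sadullaev, A. (1982). An estimate for polynomials on analytic sets. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 46, 524--534.

\bibitem[Siciak(1981)]{Siciak1981} Siciak, J. (1981). Extremal plurisubharmonic functions in $\CC^N$. \emph{Annales Polonici Mathematici} 39, 175--211.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

We write $\|Q\|$ for the sum of the absolute values of the coefficients of a polynomial, and abbreviate plurisubharmonic to psh. The constants $c$ and $C$ are positive and may change from line to line. By \eqref{eq:V}, $V_K$ is lower semicontinuous and its sublevel sets are compact. We use the following published results.

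\begin{enumerate}[label=(P\arabic*),itemsep=2pt]
\item If $\psi$ is psh on $\CC^N$, $\psi\le\log(1+|\cdot|)+C$, and $\psi\le0$ on the compact set $K$, then $\psi\le V_K$ \citep[Theorem 5.1.7]{Klimek1991}.

\item If $K_\eta$ is the closed $\eta$-neighborhood of $K$ in $\CC^N$, then $V_{K_\eta}$ is continuous and increases pointwise to $V_K$ as $\eta\downarrow0$ \citep[Section 5.1]{Klimek1991}.

\item If $E$ is compact, $V_E$ is continuous, $b>0$, and $h$ is holomorphic on $\{V_E<b\}$, then $\limsup_{d}\big(\inf_{\deg Q\le d}\|h-Q\|_E\big)^{1/d}\le e^{-b}$ \citep{Siciak1981}.

\item A set in $\CC$ is \emph{polar} if it lies in the $-\infty$ set of a subharmonic function that is not identically $-\infty$. This is a local property, it is preserved by countable unions, and polar sets have zero length. A nonpolar compact set carries a probability measure $\mu$ with
\begin{equation}\label{eq:mu}
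\int\log|x-a|\,\mathrm d\mu(x)\ge\log(1+|a|)-C_\mu\qquad\text{for all }a\in\CC,
\end{equation}
namely its equilibrium measure. For a nonempty compact polar set $Z$ there are monic polynomials $q_j$ of degree $j$, with zeros in $Z$, such that $\|q_j\|_Z^{1/j}\to0$ \citep[Chapters 3 and 5]{Ransford1995}.

\item A Hermitian matrix trigonometric polynomial that is positive definite on the unit circle equals $H^*H$ there, where $H$ is a square matrix polynomial whose determinant has no zeros in the closed unit disc \citep{Rosenblum1968}.
\end{enumerate}

\subsection{Supplementary Lemmas: Analytic Arcs}

\begin{lemma}\label{l:approx}
Let $K\subset\R^N$ be compact with $V_K=\infty$ on $\CC^N\setminus K$. Let $U\subset\CC^N$ be an open neighborhood of $K$ and let $b>0$. There are a compact neighborhood $E\subset U$ of $K$ and a constant $C$ with the following property. For each $d\ge1$ and each holomorphic $h$ on $U$ with $|h|\le1$, there are polynomials $Q$ and $R$ of degree at most $d$, with $\|Q\|,\|R\|\le C^d$, such that:
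\begin{enumerate}[nosep]
\item[(i)] $|h-Q|\le Ce^{-bd}$ on $E$;
\item[(ii)] $R\ge0$ on $\R^N$, $R\le Ce^{-bd}$ on $K$, and $R\ge1+|Q|$ on $[0,1]^N\setminus E$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Part (i):} By (P2), the compact sets $\{V_{K_\eta}\le2b\}$ decrease to $K$. Fix $\eta$ for which this set lies in $U$, and let $E=K_\eta$. By (P3), the continuous seminorms $h\mapsto e^{bd}\inf_{\deg Q\le d}\|h-Q\|_E$ are pointwise bounded on the Banach space of bounded holomorphic functions on $U$. The uniform boundedness principle gives (i). The polynomial $Q$ is bounded by $1+C$ on $E$, and $E$ contains a polydisc. Cauchy's estimates therefore give $\|Q\|\le C_1^d$ for some $C_1\ge1$.

\underline{Part (ii):} Let $b'=b+\log C_1$ and let $L$ be the closure of $[0,1]^N\setminus E$, which is disjoint from $K$. Since $V_K>b'$ on the compact set $L$, there are finitely many polynomials $Q_i$ with $\|Q_i\|_K\le1$ and $\max_i|Q_i|\ge e^{b'k}$ on $L$. Here $k$ is a common bound on their degrees, obtained by taking powers. With $j=\lfloor d/(2k)\rfloor$, let
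\[
R=2C_1^d\,e^{-2b'kj}\sum\nolimits_i|Q_i|^{2j},
\]
which is a real polynomial on $\R^N$. It is at least $2C_1^d\ge1+|Q|$ on $L$ and at most $Ce^{-bd}$ on $K$, and $\|R\|\le C^d$.
\end{proof}

The next lemma is in the spirit of Yamaguchi's theorem on the capacity of the fibers of a hull; see \citet{AupetitWermer1978}. We need a form that supplies a psh function with a bound on the whole bidisc.

\begin{lemma}\label{l:thin}
Let $D\subset\CC$ be an open disc, let $\tau>0$, and let $Z\subset\bar D\times\{|\zeta|=\tau\}$ be compact. Suppose that the slice $Z_\zeta=\{x:(x,\zeta)\in Z\}$ is polar for almost every $\zeta$ on the circle. Let $M>0$ and let $\mu$ be a probability measure on $D$ satisfying \eqref{eq:mu}. Then there is a psh function $\varphi$ near $\bar D\times\{|\zeta|\le\tau\}$ such that $\varphi\le0$ on this bidisc, $\varphi\le-M$ on $Z$, and $\int\varphi(x,0)\,\mathrm d\mu(x)\ge-1$.
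\end{lemma}

\begin{proof}
After affine changes of variables, $D$ is the unit disc and $\tau=1$. The circle carries normalized arc length. Fix $A\ge2$. Identify polynomials $q(x)$ of degree less than $k$ with their coefficient vectors in $\CC^k$, with Euclidean norm $|q|_2$. Note that $\|q\|_{\bar D}\le\sqrt k\,|q|_2$.

\underline{Step 1:} Call a subspace $S\subset\CC^k$ \emph{good at $\zeta$} if its codimension is at most $k/A$ and $|q(x)|<e^{-Ak}|q|_2$ for all nonzero $q\in S$ and all $x\in Z_\zeta$. If $Z_\zeta$ is polar, a good subspace exists for all large $k$. This is clear if $Z_\zeta$ is empty. Otherwise take $q_j$ from (P4) with $j=\lfloor k/A\rfloor$, and let $S$ consist of its multiples. On $|x|=2$ we have $|q_j|\ge1$ and $|q|\le2^k|q|_2$. The maximum principle applied to $q/q_j$ gives $\|q\|_{Z_\zeta}\le2^k\|q_j\|_{Z_\zeta}|q|_2$, which suffices for large $k$.

Because $Z$ is compact, a subspace that is good at $\zeta$ is good at all nearby points. For large $k$, the open set of $\zeta$ that admit a good subspace has measure greater than $1-1/A$. Fix such a $k$. We can then choose finitely many continuous functions $\chi_i$ from the circle to $[0,1]$, with disjoint supports, and subspaces $S_i$ that are good throughout the support of $\chi_i$, such that $\bigcup_i\{\chi_i=1\}$ has measure at least $1-1/A$.

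\underline{Step 2:} Let $\pi_i$ be the orthogonal projection onto $S_i$, and define
\[
W(\zeta)=\mathrm{Id}+e^{2Ak}\Big(\mathrm{Id}-\sum\nolimits_i\chi_i(\zeta)\pi_i\Big).
\]
All eigenvalues of $W$ lie in $[1,e^{3Ak}]$. Where some $\chi_i$ equals one, at most $k/A$ of them exceed one. Hence
\[
\int\log\det W\le(k/A+k/A)\,3Ak=6k^2.
\]
Since $W$ is continuous and $W\ge\mathrm{Id}$, there is a Hermitian matrix trigonometric polynomial $\tilde W$ with $W\le\tilde W\le2W$. Write $\tilde W=H^*H$ as in (P5). The function $\log|\det H|$ is harmonic, so $\log|\det H(0)|=\frac12\int\log\det\tilde W\le4k^2$. Some unit vector $\mathbf e$ therefore satisfies $|H(0)^{-1}\mathbf e|_2\ge e^{-4k}$.

\underline{Step 3:} Let $q(\cdot,\zeta)=H(\zeta)^{-1}\mathbf e$. The function $q(x,\zeta)$ is holomorphic near the closed bidisc, and $q^*Wq\le1$ when $|\zeta|=1$. Thus $|q|\le\sqrt k$ on the bidisc.

If $\zeta$ lies in the support of $\chi_i$, then $W\ge\mathrm{Id}+e^{2Ak}(\mathrm{Id}-\pi_i)$, so $|\pi_iq|_2\le1$ and $|q-\pi_iq|_2\le e^{-Ak}$. At the remaining points of the circle, $|q|_2\le e^{-Ak}$. In both cases $|q(x,\zeta)|\le(1+\sqrt k)e^{-Ak}$ for $x\in Z_\zeta$. Hence
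\[
\varphi=\frac{M}{Ak}\log\frac{|q|}{1+\sqrt k}
\]
has the first two properties. Finally, write $q(x,0)=a_0\prod_l(x-a_l)$. Then $e^{-4k}\le|q(\cdot,0)|_2\le|a_0|\prod_l(1+|a_l|)$. By \eqref{eq:mu}, with $C_\mu\ge0$,
\[
\int\varphi(x,0)\,\mathrm d\mu(x)\ge-M(5+C_\mu)/A .
\]
This is at least $-1$ if $A$ was chosen large enough.
\end{proof}

\begin{lemma}\label{l:plane}
Let $J\subset\R$ be a compact interval of positive length, and let $f$ be holomorphic near $J$. Suppose that $Q(x,f(x))\not\equiv0$ for every nonzero polynomial $Q$. Then $K=\{(x,f(x)):x\in J\}$ satisfies $V_K=\infty$ on $\CC^2\setminus K$.
\end{lemma}

\begin{proof}
We may take $J=[-1,1]$. For $\rho>1$, let $\Gamma_\rho$ be the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$, and let $\Omega_\rho$ be its interior. Fix $\rho_0>1$ such that $f$ is holomorphic near the closure of $\Omega=\Omega_{\rho_0}$. On $\Omega\times\CC$ we use holomorphic coordinates $(x,\zeta)$ for the point $(x,f(x)+\zeta)$, so that $K=J\times\{0\}$. Write $V=V_K$ and $V_0(x)=V(x,0)$.

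Let $\F$ be the family of maxima of $0$ and finitely many functions $d^{-1}\log|Q|$ with $\deg Q\le d$ and $\|Q\|_K\le1$. Its members are continuous, nonnegative, psh, and zero on $K$. The family is closed under finite maxima, and its supremum is $V$.

\underline{Step 1: A dimension count.} This step is standard; compare \citet{Sadullaev1982}. Fix $\rho_1\in(1,\rho_0)$ and let $\Gamma=\Gamma_{\rho_1}\times\{0\}$. Polynomials of degree at most $d$ form a space of dimension greater than $\lceil d^2/2\rceil$. So there is a nonzero $Q_d$ of degree at most $d$ for which the first $\lceil d^2/2\rceil$ Chebyshev coefficients of $Q_d(x,f(x))$ vanish. The $j$th coefficient is at most $2\rho_1^{-j}\|Q_d\|_\Gamma$ in modulus, so
\begin{equation}\label{eq:count}
0<\|Q_d\|_K\le C\rho_1^{-d^2/2}\|Q_d\|_\Gamma .
\end{equation}
The first inequality uses the hypothesis on $f$. It follows that $V_0$ is unbounded on $\Gamma_{\rho_1}$.

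Scale $Q_d$ so that $\psi_d=d^{-1}\log|Q_d|$ has maximum zero on a fixed ball containing $\Gamma$. The psh functions $\psi_d$ are then locally uniformly bounded above and do not tend to $-\infty$ uniformly on that ball along any subsequence. They are therefore bounded in $L^1_{\rm loc}$, and $\psi_*=\sum_{j\ge1}2^{-j}\psi_{2^j}$ is psh and locally integrable. By \eqref{eq:count}, $\psi_d\le V+C-cd$, so $\psi_*=-\infty$ on $\{V<\infty\}$. Fubini's theorem now gives
\begin{equation}\label{eq:slices}
\{x\in\Omega:V(x,\zeta)<\infty\}\ \text{ is polar for almost every }\zeta\in\CC.
\end{equation}

\underline{Step 2: All or nothing on a disc.} Let $D$ be an open disc with $\bar D\subset\Omega\setminus J$. We claim that either $V_0$ is locally bounded on $D$, or $D\cap\{V_0\le B\}$ is polar for every $B\ge0$.

For $\psi\in\F$, let $h_\psi$ be the continuous function on $\bar D$ that is harmonic in $D$ and equals $\psi(\cdot,0)$ on $\partial D$. Then $h_\psi\ge\psi(\cdot,0)\ge0$. If the $h_\psi$ are bounded at the center of $D$, Harnack's inequality gives the first alternative.

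Suppose they are unbounded there, and suppose that some $D\cap\{V_0\le B\}$ is not polar. This set is $\sigma$-compact, so it has a nonpolar compact subset, which carries a measure $\mu$ as in \eqref{eq:mu}. By Harnack's inequality there is $\psi\in\F$ with $h=h_\psi\ge B+3$ on the support of $\mu$. By continuity and \eqref{eq:slices}, we can choose $\tau>0$ such that $\psi(x,\zeta)>h(x)-1$ for $x\in\partial D$ and $|\zeta|\le\tau$, and such that the set in \eqref{eq:slices} is polar for almost every $\zeta$ on the circle $|\zeta|=\tau$.

Let $M=\max_{\bar D}h$, and apply Lemma~\ref{l:thin} to the compact set $Z=\{V\le M\}\cap(\bar D\times\{|\zeta|=\tau\})$. Put
\[
g(x,\zeta)=h(x)-1+\varphi(x,\zeta).
\]
This function is psh on the tube $G=D\times\{|\zeta|<\tau\}$ and upper semicontinuous on $\bar G$. It satisfies $g<V$ on all of $\partial G$:
\begin{itemize}[nosep]
\item where $x\in\partial D$, we have $g\le h-1<\psi\le V$;
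\item on $Z$, we have $g\le-1<V$;
\item at the remaining points, we have $g<M<V$.
\end{itemize}
By compactness and semicontinuity, there is $\psi_1\in\F$ with $g<\psi_1$ near $\partial G$ in $\bar G$. The function equal to $\max(g,\psi_1)$ on $G$ and to $\psi_1$ elsewhere is then psh with logarithmic growth. It vanishes on $K$, because $\bar G$ does not meet $K$. By (P1), $g\le V$ on $G$. Integrating against $\mu$ at $\zeta=0$ gives $B+1\le B$. This contradiction proves the claim.

\underline{Step 3: All or nothing on $\Omega\setminus J$.} Consider the points of $\Omega\setminus J$ near which $V_0$ is bounded, and the points with a neighborhood in which every set $\{V_0\le B\}$ is polar. These two sets are open and disjoint, and by Step 2 they cover the connected set $\Omega\setminus J$. The first is not all of $\Omega\setminus J$, since $V_0$ is unbounded on $\Gamma_{\rho_1}$. Hence $\{x\in\Omega\setminus J:V_0(x)\le B\}$ is polar for every $B$. A polar set has zero length, and $\rho$ is a locally Lipschitz function of $x\in\Omega\setminus J$. So, for each $B$,
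\begin{equation}\label{eq:contour}
V_0>B\ \text{ on all of }\Gamma_\rho,\ \text{ for almost every }\rho\in(1,\rho_0).
\end{equation}

\underline{Step 4: Gluing.} Fix $\xi\in\CC^2\setminus K$ and $a>0$. Let $\varphi_0=\frac12\log(1+|\cdot|^2)$ in the original coordinates. This function is smooth and strictly psh. Let $B$ be the supremum of $a+\varphi_0$ over $\Omega\times\{|\zeta|\le1\}$. By \eqref{eq:contour} and compactness, there are $\rho\in(1,\rho_0)$, $\psi\in\F$, and $\tau\in(0,1)$ such that $\psi>B$ on $\Gamma_\rho\times\{|\zeta|\le\tau\}$. We may take $\rho-1$ and $\tau$ so small that $\xi$ lies outside the tube $G'=\Omega_\rho\times\{|\zeta|<\tau\}$.

Let $\chi:\CC\to[0,1]$ be smooth, equal to one near zero, and compactly supported in $\{|\zeta|<\tau\}$. Define
\[
g'=a+\varphi_0+\varepsilon\chi(\zeta)\log|\zeta|\ \text{ on }G',\qquad g'=a+\varphi_0\ \text{ elsewhere}.
\]
Near $\zeta=0$ the added term is psh, and elsewhere in $G'$ it has bounded second derivatives. For small $\varepsilon>0$, $g'$ is therefore psh outside $\Gamma_\rho\times\{|\zeta|\le\tau\}$. Near that set, $g'\le a+\varphi_0<\psi$. So $\max(g',\psi)$ is psh on $\CC^2$ and has logarithmic growth. It vanishes on $K$, where $g'=-\infty$. By (P1), $V(\xi)\ge g'(\xi)\ge a$. Since $a$ was arbitrary, $V(\xi)=\infty$.
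\end{proof}

\subsection{Supplementary Lemmas: Panel Models}

Not every polynomial in $z$ has an identified average, because a transition can be repeated only by returning to its origin. Following an idea of \citet{DiaconisFreedman1980}, we use paths that return to a fixed state as building blocks. A \emph{loop at $s$} is a finite sequence of outcomes that leads from state $s$ back to state $s$. Its probability is a monomial in $z$.

\begin{lemma}\label{l:loops}
For each $s\in\St$ there are loops at $s$ of length at most $2m+1$, with probabilities $\xi(z)\in[0,1]^N$, and a rational map $\Psi$ such that:
\begin{enumerate}[nosep]
\item[(i)] for $z\in\Z$, all coordinates of $\xi(z)$ are positive if and only if all coordinates of $z$ are, and in that case $\Psi$ is holomorphic near $\xi(z)$ and $\Psi(\xi(z))=z$;
\item[(ii)] if $\deg Q\le d$ and $m+(2m+1)d\le T$, then for all $\theta,\theta'\in\Theta^u$,
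\[
\big|(\E_\theta-\E_{\theta'})\big[Q(\xi(z))\,\mathbb I[Y^m=s]\big]\big|\le\|Q\|\,\delta_T(\theta,\theta').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z_{ij})_{i,j\in\St}$ be the transition matrix on states. Exactly one path of length $m$ leads from any state to any given state. Let $b_i$ be the probability of this path from $s$ to $i$, and let $a_i$ be the probability of the path from $i$ to $s$. The coordinates of $\xi$ are $\xi_i=b_ia_i$ for each state $i$, and $\xi_{ij}=b_iz_{ij}a_j$ for each feasible transition $i\to j$.

\underline{Part (i):} The claim about positivity is immediate. Suppose that $z$ is positive. Let $A_{ij}=\xi_{ij}/\xi_i=z_{ij}a_j/a_i$, with $A_{ij}=0$ for infeasible transitions. The vector $r_i=a_s/a_i$ solves
\[
r_s=1,\qquad (Ar)_i=r_i\quad(i\ne s).
\]
This system is nonsingular. Indeed, deleting row and column $s$ from $A$ leaves a matrix similar to a proper principal submatrix of an irreducible stochastic matrix, and its spectral radius is below one. So $r$ is a rational function of $\xi$ that is holomorphic near $\xi(z)$. The same is true of $z_{ij}=A_{ij}r_j/r_i$, which defines $\Psi$.

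\underline{Part (ii):} A monomial in $\xi$ of degree at most $d$ is the probability, given $z$ and $Y^m=s$, of running through at most $d$ specified loops in a specified order. This event is determined by $Y^T$.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{t:hull}]
The parameter of the embedded arc $K$ extends to a $C^1$ function on $\R^N$. Approximating it in $C^1$ near $K$ gives a real polynomial $x(\xi)$ with positive derivative along $K$. Then
\[
K'=\{(x(\xi),\xi):\xi\in K\}=\{(x,f_1(x),\ldots,f_N(x)):x\in J\}
\]
for a compact interval $J$ and functions $f_j$ that are holomorphic near $J$. We have $V_K(\xi)\ge V_{K'}(x(\xi),\xi)/\deg x$, so it suffices to treat $K'$.

The $f_j$ are not all algebraic over $\CC(x)$, because two of them are algebraically independent. Say $f_1$ is not. Lemma~\ref{l:plane} applies to its graph $K_1\subset\R^2$. Let $(x^0,\xi^0)\notin K'$. If $(x^0,\xi_1^0)\notin K_1$, then $V_{K'}(x^0,\xi^0)\ge V_{K_1}(x^0,\xi^0_1)=\infty$.

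Otherwise $\xi_j^0\ne f_j(x^0)$ for some $j$. Given $b>0$, Lemma~\ref{l:approx}(i) provides polynomials $Q_d(x,\xi_1)$ of degree at most $d$ that are within $Ce^{-bd}$ of $f_j(x)$ on $K_1$. The polynomial $\xi_j-Q_d(x,\xi_1)$ is at most $Ce^{-bd}$ in modulus on $K'$ and has a nonzero limit at $(x^0,\xi^0)$. Hence $V_{K'}(x^0,\xi^0)\ge b$, and $b$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stab}]
Fix $s\in\St$, take $\xi$ and $\Psi$ from Lemma~\ref{l:loops}, and let $K=\xi(\gamma(\Lambda))$. Since $\Psi\circ\xi\circ\gamma=\gamma$, the map $\xi\circ\gamma$ is injective with nonvanishing derivative, and its coordinates generate $\CC(\gamma)$. Two of them are therefore algebraically independent, and Theorem~\ref{t:hull} applies to $K$.

Let $U$ be an open neighborhood of $K$ in $\CC^N$ on which no coordinate vanishes, $\Psi$ is holomorphic, and all coordinates of $\Psi$ have modulus at most one. This is possible because the coordinates of $\gamma$ lie strictly between zero and one.

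Let $h$ be a Borel function on $\Z$ with $|h|\le1$. Suppose that $h(z)=\tilde h(\xi(z))$ whenever $\xi(z)\in U$, where $\tilde h$ is holomorphic on $U$ and $|\tilde h|\le1$. Let $b>0$ and $d=\lfloor(T-m)/(2m+1)\rfloor$, with $T$ so large that $d\ge T/(4m+2)$. Apply Lemma~\ref{l:approx} to $\tilde h$. Treating the cases $\xi(z)\in E$ and $\xi(z)\notin E$ separately gives
\[
|h(z)-Q(\xi(z))|\le Ce^{-bd}+R(\xi(z))\qquad\text{for all }z\in\Z.
\]
Under $\theta$ we have $R(\xi(z))\le Ce^{-bd}$ almost surely. Applying Lemma~\ref{l:loops}(ii) to both $Q$ and $R$ yields
\begin{equation}\label{eq:key}
\big|(\E_\theta-\E_{\theta'})\big[h(z)\,\mathbb I[Y^m=s]\big]\big|\le4Ce^{-bd}+2C^d\,\delta_T(\theta,\theta'),
\end{equation}
where $C$ depends only on $K$, $U$, and $b$.

\underline{Part (i):} Given $z$ and $Y^m=s$, the probability of any continuation is a monomial $h$ in $z$. Thus \eqref{eq:key} applies with $\tilde h=h\circ\Psi$. Sum over the $|\Y|^{\lceil BT\rceil}$ histories of length $\lceil BT\rceil$, and take $b=(4m+2)\big(B+(B+1)\log|\Y|\big)$. The finitely many small values of $T$ are covered by enlarging $C$.

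\underline{Part (ii):} The analytic function that agrees with $h$ near $\gamma(\Lambda)$ extends holomorphically to a complex neighborhood of $\gamma(\Lambda)$. After shrinking $U$ and rescaling $h$, its composition with $\Psi$ serves as $\tilde h$. Sum \eqref{eq:key} over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\underline{Part (i):} Let $\theta\in\Theta^\gamma$ and $\theta'\in\Theta^u$, and let $p$ and $p'$ be their forecast probabilities for the same outcome and history. Then $\PR_\theta(Y^T=y^T)\,|p-p'|\le2\delta_{T+1}(\theta,\theta')$. This also holds for any $p'\in[0,1]$ if $\theta'$ gives the history probability zero. Combining \eqref{eq:floor} with Theorem~\ref{t:stab}(i), for every $B$ there is $C$ such that
\begin{equation}\label{eq:cond}
|p-p'|\le Ce^{-BT}+C^T\delta_T(\theta,\theta').
\end{equation}
On the identified set the last term vanishes, and $B$ is arbitrary.

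\underline{Part (ii):} The Zariski closure of $\gamma(\Lambda)$ is an irreducible algebraic curve. Let $X$ be its compact Riemann surface. The coordinates of $\gamma$ are nonzero meromorphic functions on $X$. Let their poles be $x_1,\ldots,x_k$, and let $n_0$ bound the orders of these poles. After shrinking $I$ to a compact interval that avoids the singular points of the curve, we may regard a complex disc around $I$ as a coordinate disc of $X$ that contains no pole.

\emph{A growth bound.} Let $g$ be a linear combination of probabilities of paths with at most $T+1$ transitions. Let $G_j$ be the Green function of $X\setminus I$ with pole $x_j$. The function $\log|g|-(T+1)n_0\sum_jG_j$ extends subharmonically across the poles. By the maximum principle it is at most $\log\|g\|_I$ on $X\setminus I$. Hence $|g|\le C^T\|g\|_I$ on any fixed compact set that avoids the poles. Cauchy's estimate gives $\|g'\|_I\le C^T\|g\|_I$, so $|g|\ge\|g\|_I/2$ on a subinterval of length at least $C^{-T}$. Therefore, on any fixed compact set that avoids the poles,
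\begin{equation}\label{eq:BW}
|g|\le C^T\|g\|_{L^1(I)}.
\end{equation}

\emph{Pole orders increase.} Since $\gamma$ is not constant, Lemma~\ref{l:loops}(i) shows that some loop probability is not constant. It therefore has a pole $x_*\in X$. Let $M_t(s)$ be the largest pole order at $x_*$ among the probabilities of paths with $t$ transitions from state $s$, where zeros count negatively. Each such probability is the sum of those of its continuations, so $M_{t+1}\ge M_t$. Moreover,
\[
M_{t+1}(s)=\max_y\{\nu_{s,y}+M_t(s_y)\},
\]
where $\nu_{s,y}$ is the pole order of $\gamma_{s,y}$ and $s_y$ is the state that follows $s$ after outcome $y$. If $M_{T+1}=M_T$ as functions on $\St$, this recursion would keep $M_t$ constant from $T$ on. That is impossible, since repeating the loop gives unbounded pole orders. So for each $T$ there is a state $s$ with $M_{T+1}(s)>M_T(s)$. Let $g_*$ be a path probability that attains $M_{T+1}(s)$.

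\emph{A perturbation.} Let $\mathcal V$ be the real span of the probabilities of paths with $T+1$ transitions from $s$. Fix a local coordinate $\omega$ centered at $x_*$, independent of $T$. For $g\in\mathcal V$, let $\ell_0(g)$ be the Laurent coefficient of $\omega^{-M_{T+1}(s)}$. Then $\ell_0$ vanishes on the probabilities of paths with $T$ transitions from $s$. Also $|\ell_0(g_*)|\ge c^T$, since $\ell_0(g_*)$ is a product of $T+1$ leading coefficients. By \eqref{eq:BW} on a small circle around $x_*$, we have $|\ell_0(g)|\le C^T\|g\|_{L^1(I)}$.

Multiply $\ell_0$ by a unimodular constant so that $\ell_0(g_*)>0$, and let $\ell$ be its real part. By the Hahn--Banach theorem, $\ell(g)=\int_Ig\sigma\,\mathrm d\lambda$ for a real function $\sigma$ with $|\sigma|\le C^T$. Add $\kappa C^{-T}\sigma\,\mathrm d\lambda$ to $\Pi(\mathrm d\lambda,\{s\})$ on $I$. The result is nonnegative and assigns the same probability as $\Pi$ to every history of length $T$, so it is a probability distribution in the identified set. It raises the probability of one history of length $T+1$ by at least $\kappa C^{-T}c^T$. The corresponding conditional probability rises by at least as much.
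\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:diff}]
By Theorem~\ref{t:main}, each of (b) and (c) is equivalent to the model being transcendental. If $g$ is a nontrivial differencing restriction, then for some value of $Y_0$ its conditional mean is a nonzero polynomial in $(u,v)$ that vanishes along \eqref{eq:uv}. The model is then algebraic.

Conversely, suppose that $R=\sum_{j,l}c_{jl}(1-u)^jv^l\ne0$ vanishes along \eqref{eq:uv}. Let $A_{jl}$ be the event that the history begins with $j+1$ zeros followed by $l+1$ ones. Then $g=\sum_{j,l}c_{jl}\mathbb I[A_{jl}]$ has conditional mean $\PR(Y_1=0\,|\,u,v,Y_0)\,u\,R(u,v)$, so it is a nontrivial differencing restriction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:norate}]
Let $\Lambda=[-1,1]$, let $\mathsf T_j$ be the Chebyshev polynomials, and let $\mu$ be the arcsine distribution. Under $\theta$, $\lambda\sim\mu$ and $Y_0$ is an independent fair coin. Put
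\[
u=\frac{2+\lambda}8,\qquad v=f(\lambda)=\frac{6+\lambda}8+\sum_{k\ge1}\varepsilon_k\mathsf T_{N_k}(\lambda),
\]
where $2=N_1<N_2<\cdots$. We take the $\varepsilon_k>0$ so small that $f$ is entire, with $f'>0$ and $\frac12<f<1$ on $\Lambda$. This model has the form \eqref{eq:uv} with $\beta=3$ and a suitable cdf $F$. It is transcendental, because an entire algebraic function is a polynomial and $f$ is not. Let $f_k$ be the partial sum of $f$ that ends with the $k$th term.

Given $N_k$ and $\varepsilon_k$, choose $T=T_k\ge k$ such that $\Delta_k=(\varepsilon_k/2)^{T+1}\ge16e^{-B_TT}$. Let $L=N_k(T+1)$ and $N_{k+1}=2L$. Then $\int f_k^{T+1}\mathsf T_L\,\mathrm d\mu=\Delta_k$. Consider the functions
\begin{equation}\label{eq:span}
\lambda^i\,r(\lambda)^j,\qquad 0\le i\le N_kT,\quad 0\le j\le T.
\end{equation}
When $r=\mathsf T_{N_{k+1}}$ they have distinct degrees, so they are linearly independent. They are also orthogonal to $\mathsf T_L$ in $L^2(\mu)$, because their Chebyshev expansions involve only indices within $N_kT<L$ of a multiple of $2L$.

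For general $r$, let $\sigma$ be $\mathsf T_L$ minus its $L^2(\mu)$ projection onto the span of \eqref{eq:span}. By linear independence, $\sigma\to\mathsf T_L$ uniformly as $r\to\mathsf T_{N_{k+1}}$ uniformly. Now take $r=(f-f_k)/\varepsilon_{k+1}$. If $\varepsilon_{k+1}$ is small enough, and the later $\varepsilon_j$ are small enough relative to it, then
\[
|\sigma|\le2\qquad\text{and}\qquad\int f^{T+1}\sigma\,\mathrm d\mu\ge\Delta_k/4 .
\]
Each $\varepsilon_j$ is subject to finitely many upper bounds from earlier stages, so all these requirements can be met inductively.

Every polynomial of degree at most $T$ in $(u,v)$ lies in the span of \eqref{eq:span}. Replacing the distribution of $\lambda$ given $Y_0=1$ by $(1+\sigma/2)\mu$ therefore leaves the distribution of $Y^T$ unchanged. It raises the probability of $T+1$ consecutive ones by at least $\Delta_k/16\ge e^{-B_TT}$.
\end{proof}

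\begin{proof}[Proof of Corollary~\ref{c:est}]
\underline{Part (i):} Let $\hat\delta$ be the total variation distance between the empirical and the true distribution of $Y^T$. The Cauchy--Schwarz inequality gives $\E_\theta[\hat\delta^2]\le|\Y|^T/n$. The definition of $\hat\theta$ gives $\delta_T(\theta,\hat\theta)\le2\hat\delta+1/n$. Now apply \eqref{eq:cond} with $\theta'=\hat\theta$.

\underline{Part (ii):} Let $\theta$ be induced by the uniform distribution on $\Lambda\times\St$. The proof of Theorem~\ref{t:main}(ii) gives a second element of $\Theta^\gamma$ under which the sample has the same distribution, while one forecast probability differs by at least $e^{-CT}$. Every rule has mean squared error at least $e^{-2CT}/4$ under one of the two.
\end{proof}

\end{document}
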